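# How Many Examples Preserve Decisions? Optimal Subset Sizes for Model Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

Decision-preserving acquisition (DPA) asks for a small training subset on which a model-selection protocol returns the same winners, with prescribed margins, as on the full pool. We determine how large this subset must be in the worst case. Suppose that each training run draws $B$ examples from the retained data and processes them in an arbitrary way. If $k$ comparisons hold with slack $\Delta$, then $O(B\sqrt{k}/\Delta)$ examples preserve all of them, whereas random sampling guarantees only $O(B\log(2k)/\Delta^2)$. We refine this bound to arbitrary slack profiles. We prove matching lower bounds for equal slacks at every $B$, and for general profiles at large $B$. The subset is found in polynomial time from black-box training runs. The main tool is an extension of Spencer's discrepancy theorem from sums to arbitrary bounded functions of a random subsample, which gives optimal discrepancy bounds for U-statistics of every order. It also gives dimension-free subsets of size $O(\sqrt k/\Delta)$ for strongly convex ERM and for noisy gradient descent on nonconvex losses.

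## 1 Introduction

A model-selection protocol trains several candidates and records a winner in each of several validation scenarios. Anonymous (n.d.) introduced *decision-preserving acquisition*, the problem of retaining few training examples while reproducing this winner map after retraining. They showed that minimizing the cost is NP-hard. They also gave a local search, VERDICT, which often finds much smaller subsets than random sampling. Their work gives no bound on the number of examples required, and it leaves nonconvex and highly stochastic pipelines open.

We ask how many examples always suffice. If validation losses were averages over the retained examples, discrepancy theory would answer the question. By Spencer's theorem, $O(\sqrt k/\Delta)$ points match $k$ bounded averages to within $\Delta$. Retraining removes this linearity, because the effect of one example depends on the others that are kept. This is why VERDICT has to verify, and sometimes reject, the proposals of its linear model.

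We show that Spencer's rate survives retraining, with no assumption on the learner other than the number $B$ of examples that one run reads. The worst-case cost of the nonlinearity is a factor of order $B$.

**Contributions.**

- **Optimal subset sizes.** We define a complexity $H$ from the slacks of the comparisons and show that $O(BH)$ examples preserve the winner map. The bound does not depend on the pool size or the model dimension, and we prove matching lower bounds (Theorems 4.1 and 4.2).
- **A nonlinear Spencer theorem.** Any fractional design can be rounded so that $k$ arbitrary bounded functions of a $p$-subsample change in expectation by $O(p\sqrt k)$ (Theorem 4.3).
- **A black-box algorithm.** The rounding takes polynomial time. On scenarios that were never declared, it obeys a sub-Gaussian tail bound of the same order as random sampling.
- **Full-batch training.** The $1/\Delta$ rate also holds when every retained example is used, for smooth strongly convex ERM and for noisy gradient descent (Theorem 5.2).

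## 2 Related work

### 2.1 Subset selection and coresets

Discrepancy yields smaller summaries than sampling for range spaces (Matoušek et al., 1993), sums of losses (Karnin & Liberty, 2019), and kernel means (Dwivedi & Mackey, 2024). Hanneke et al. (2025) study how well specific ERMs perform on their best small subset. Raj et al. (2020) use influence functions (Koh & Liang, 2017) to subsample for model selection, and analyze greedy descent on one smooth functional. Inane et al. (2026) bound the change in every bounded query of a Langevin-trained model by the square root of a path divergence. For a random subset, their bound leads to sizes of order $\Delta^{-2}$. These results concern sums or use the structure of a particular learner. Our main bound holds for arbitrary learners.

### 2.2 Discrepancy and balanced sampling

The case $B=1$ of our size bound, with equal slacks, follows from Spencer (1985). Spencer's theorem was made algorithmic by Bansal (2010) and Lovett & Meka (2015). From Lovett and Meka we take the random walk that freezes endangered constraints, and the form of its budget $\sum_j e^{-\lambda_j^2}$. A related martingale underlies balanced sampling (Deville & Tillé, 2004). Harshaw et al. (2024) combine balance on declared covariates with sub-Gaussian behavior on all others. In these works a frozen constraint stays constant because it is linear. In our setting it continues to drift, and controlling that drift is the main task.

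### 2.3 Nonlinear functions of a subset

Hoeffding (1963) showed that a U-statistic of order $B$ on $n$ independent points concentrates like an average of $n/B$ points. We prove the corresponding statement for discrepancy, which to our knowledge is new.

Hollender et al. (2025) and Dupré la Tour & Fujii (2025) use topological methods to split a set into two parts on which $k$ Lipschitz set functions differ by $O(\sqrt{k\log k})$. They compare the two parts with each other, whereas DPA must match a prescribed reference value. Lipschitz continuity does not suffice for this. For example, no point of $\{\pm1\}^N$ brings both $\sum_i\epsilon_i$ and $|\sum_i\epsilon_i|$ within $o(\sqrt N)$ of their means.

## 3 Problem Setup

Throughout, $C$ and $c$ denote positive absolute constants whose values may change from line to line.

**Pool, Models, and Scenarios.** The pool is $\mathcal P=[N]$. A design is a subset $S\subseteq\mathcal P$, and its cost is $|S|$. There are $M$ candidates and $T$ scenarios. We write $F_{m,t}(S)$ for the validation loss of candidate $m$ in scenario $t$ after training on $S$, in expectation over the training randomness.

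**Margins and Slacks.** Let $D_{\rm val}(t)$ be the winner on the full pool, and let $\gamma_t\ge0$ be the required margin. Each of the $k=T(M-1)$ pairs $j=(m,t)$ with $m\ne D_{\rm val}(t)$ defines a comparison
$$g_j(S)=F_{m,t}(S)-F_{D_{\rm val}(t),t}(S)-\gamma_t .$$
A design is *decision-preserving* if $g_j(S)\ge0$ for all $j$. The *slack* of comparison $j$ is $\Delta_j=\min\{g_j(\mathcal P),1\}$, which we assume is positive. Let $\Delta_{\min}=\min_j\Delta_j$.

**Definition 3.1** ($B$-Sample Protocols). In a $B$-sample protocol, designs must have $|S|\ge B$. Each run draws $B$ examples from $S$ uniformly without replacement and applies an arbitrary randomized training procedure to them. Validation losses lie in $[0,1]$.

Examples include one-pass SGD with a fixed number of steps, any number of epochs on a random subsample, and in-context learning with $B$ demonstrations.

A *kernel of order $B$* is a function $u$ from $B$-subsets of $\mathcal P$ to $[-1,1]$. Its *U-statistic* $U(S)$ is its average over the $B$-subsets of $S$. In a $B$-sample protocol, each $g_j+\gamma_t$ is a U-statistic.

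**Definition 3.2** (Decision Complexity). $H=H(\Delta_1,\dots,\Delta_k)$ is the unique positive solution of
$$1+\sum_{j=1}^k e^{-H\Delta_j^2}=H^2\Delta_{\min}^2 .\tag{1}$$

The left side is a soft count of the comparisons with slack below $H^{-1/2}$. Thus $H$ is the square root of the number of nearly active comparisons, divided by the smallest slack. Always $1/\Delta_{\min}\le H\le\sqrt{k+1}/\Delta_{\min}$. If all slacks equal $\Delta$, then $v=H\Delta^2$ solves $v^2=\Delta^2+k\Delta^2e^{-v}$, and therefore
$$H\asymp\begin{cases}\sqrt k/\Delta,&k\Delta^2\le1,\\ \log(ek\Delta^2)/\Delta^2,&k\Delta^2>1.\end{cases}$$

## 4 Optimal Decision Preservation

### 4.1 Matching Upper and Lower Bounds

**Theorem 4.1** (Compact Designs Always Exist). *Every $B$-sample protocol has a decision-preserving design of size at most $CBH$. Given the slacks, a randomized algorithm finds one with probability at least $9/10$, using $\mathrm{poly}(N,k,H)$ training runs and real-arithmetic operations.*

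**Theorem 4.2** (Optimality). *Fix $M,T$ with $k\ge2$, and numbers $0<\Delta_1\le\dots\le\Delta_k\le c$. Suppose that one of the following holds.*

*(a) All $\Delta_j$ are equal, and $B\ge1$ is arbitrary.*

*(b) $\Delta_2\le2\Delta_1$, and $B$ is sufficiently large in terms of $(\Delta_j)$.*

*Then there is a $B$-sample protocol with these slacks in which every decision-preserving design has size at least $cBH$.*

The proofs are in Appendices A.3 and B. The condition $\Delta_2\le2\Delta_1$ is used only when $H\le C/\Delta_1$.

### 4.2 Rounding Under Subsampling

For $f:2^{[N]}\to\mathbb R$ and $q\in[0,1]^N$, write $f(q)=\mathbb Ef(R)$, where $R$ contains each $i$ independently with probability $q_i$. Then $f(p\mathbf 1_S)$ is the mean of $f$ on a $p$-subsample of $S$.

**Theorem 4.3** (Spencer's Theorem Under Subsampling). *Let $f_1,\dots,f_k:2^{[N]}\to[-1,1]$ be arbitrary, let $0<p\le1/2$, and let $\alpha\in[0,1]^N$. Let $\lambda_j\ge0$ and $K\ge\max\{1,\sum_je^{-\lambda_j^2}\}$. Then some $S\subseteq[N]$ satisfies*
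$$|f_j(p\mathbf 1_S)-f_j(p\alpha)|\le C\big(\lambda_j\sqrt p+p\sqrt K\big)\qquad\text{for all }j.\tag{2}$$
*Given unbiased $[-1,1]$-valued oracles for the $f_j$ on sets, Algorithm 1 finds such an $S$ with probability at least $9/10$ in time $\mathrm{poly}(N,k,1/p)$. Moreover, for every further $f:2^{[N]}\to[-1,1]$ and every $y\ge0$,*
$$\Pr\big(\text{success and }|f(p\mathbf 1_S)-f(p\alpha)|>y\sqrt p\big)\le Ce^{-cy^2}.\tag{3}$$

Taking all $\lambda_j=0$ gives error $O(p\sqrt k)$. Independent rounding can have error of order $\sqrt p$ even for one function.

**Corollary 4.4** (Discrepancy of U-Statistics). *Let $U_1,\dots,U_k$ be U-statistics of order $B$, let $\lambda_j$ and $K$ be as above, and let $h\ge C\sqrt K$. Then some $S$ with $\min\{N,Bh/2\}\le|S|\le16Bh$ satisfies*
$$|U_j(S)-U_j(\mathcal P)|\le C\big(\lambda_j/\sqrt h+\sqrt K/h\big)\qquad\text{for all }j.$$
*The algorithm and the bound (3) carry over with $p=1/h$.*

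In particular, for every $n\ge B$, some set of between $B$ and $n$ points matches all $k$ statistics to within $C\psi(k,n/B)$, where
$$\psi(k,h)=\begin{cases}\sqrt k/h,&k\le h,\\ \sqrt{\log(ek/h)/h},&k>h.\end{cases}$$
To see this, take $h=n/(16B)$, $\lambda_j^2=\max\{0,\log(k/h)\}$ and $K=\min\{k,h\}$. For bounded $h$ the claim is trivial. This is Spencer's bound with $n$ replaced by $n/B$. Appendix B.1 shows that the order $\min\{1,\psi\}$ is optimal for all $B$, all $n\ge B$ and all $k\ge2$.

### 4.3 A Response-Orthogonal Walk

Put $F_j(x)=f_j(px)$, $D_i=x_i(1-x_i)$ and $D=\mathrm{diag}(D_i)$. The step size, stages, thresholds and caps below are specified in Appendix A.2.

> **Algorithm 1** Response-Orthogonal Rounding
>
> Start at $x=\alpha$. Monitor the indices $J=\{j:\lambda_j^2\le\sqrt K\}$. At the start of each stage, unfreeze all indices. At each step of stage $s$:
>
> **(1) Responses.** For $j\in J$, estimate $F_j(x)$ and $\nabla F_j(x)$. Call the gradient estimate $\hat g_j$.
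>
> **(2) Freezing.** Flag $j$ if its estimated value has moved by at least $z_{j,s}$ during this stage. Freeze flagged indices for the rest of the stage, up to a cap of $\bar r_s$ indices.
>
> **(3) Step.** Let $Q$ be the orthogonal projection onto the span of $\{D^{1/2}\hat g_j:j\text{ frozen}\}$. Draw $\xi$ uniformly from $\{\pm1\}^N$. Set $u=D^{1/2}(I-Q)\xi$ and $x\leftarrow x+\sqrt\delta\,u$.
>
> **(4) Snapping.** Move each coordinate with $0<D_i<\delta N$ to the nearest endpoint. Also do this once before the first step.
>
> If the final $x$ is integral, output its support.

*Remark 4.5* (Why the Drift Is Summable). Each $F_j$ is multilinear, so it has no drift when $Q=0$. Freezing $r$ functions correlates the coordinates and creates a drift of up to order $p\sqrt r$ per unit time. The walk can need time of order $\log N$, so this estimate alone is insufficient. We construct a *residual influence* $w_j(x)\in[0,1]$, which bounds the variance rate of $F_j$ by $Cpw_j$ and its drift by $Cp\sqrt{rw_j}$. The key fact, Lemma A.1, is that $w_j$ also controls its own fluctuations. It decays exponentially to the level $O(pr)$, whichever directions are frozen.

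## 5 Downstream Applications

### 5.1 Full-Batch Training

Many pipelines use every retained example. These are covered when their departure from linearity is at most quadratic.

**Definition 5.1** (Regular Pipelines). A pipeline is *$\kappa$-regular*, for $\kappa\ge1$, if the following holds for each $(m,t)$. There are scalars $\phi_i$ and Hilbert-space vectors $\zeta_i$ with $\sum_{i\in\mathcal P}\phi_i=0$, $\sum_{i\in\mathcal P}\zeta_i=0$ and $|\phi_i|,\|\zeta_i\|^2\le\kappa$, such that for all nonempty $S$,
$$|F_{m,t}(S)-F_{m,t}(\mathcal P)-\bar\phi_S|\le\|\bar\zeta_S\|^2 .$$
Bars denote averages over $S$.

**Theorem 5.2** (Dimension-Free Designs). *A $\kappa$-regular pipeline has a decision-preserving design of size at most*
$$C\,H(\Delta_1/\kappa,\dots,\Delta_k/\kappa)\le C\kappa\sqrt k/\Delta_{\min}.$$
*The following pipelines are regular in every dimension.*

*(a) **Convex ERM.** Each candidate minimizes $|S|^{-1}\sum_{i\in S}\ell_i(w)$ over a Euclidean space, with the regularizer included in $\ell_i$. Assume that $\mu I\preceq\nabla^2\ell_i\preceq\beta I$. Assume that $\nabla^2\ell_i$ (in operator norm) and the validation gradients are $\beta$-Lipschitz. Assume that all training and validation gradients have norm at most $\beta$ at the full-pool minimizer. Then $\kappa$ depends only on $\mu$ and $\beta$.*

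*(b) **Noisy gradient descent.** For $s=1,\dots,L$, the candidate observes*
$$Y_s=\frac1{|S|}\sum_{i\in S}G_s(i;Y_1,\dots,Y_{s-1})+\sigma\xi_s ,$$
*where the $\xi_s$ are independent standard Gaussian vectors and the $G_s$ are arbitrary measurable maps with $\|G_s\|\le1$. Validation losses are measurable $[0,1]$-valued functions of $(Y_s)$. Then one may take $\kappa=\max\{1,4L/\sigma^2\}$.*

The proof is in Appendix A.4. In (a), the order $\sqrt k/\Delta$ is attained for $T=1$, $k\ge2$, $\Delta\le c$ and $k\Delta^2\le1$. Indeed, the $B=1$ instances of Theorem 4.2(a) are realized by scalar ERMs with $\ell_i(w)=(w-u(i))^2/2$ and affine validation losses.

### 5.2 Omitted Scenarios

Anonymous (n.d.) observe that optimized subsets often fail on scenarios left out of the search. Bound (3) limits this effect. Fix any $B$-sample candidate and any scenario, both unknown to the algorithm of Theorem 4.1. The probability that the algorithm succeeds and this loss moves by more than $y/\sqrt H$ is at most $Ce^{-cy^2}$. Up to constants, this is Hoeffding's bound for a random sample of size $BH$.

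## 6 Discussion and Limitations

**Interpreting the bound.** Small decision-preserving designs exist for every $B$-sample protocol with positive slacks. Their existence alone therefore says little about a dataset. The size $BH$ is a baseline against which claims of unusually compact evidence can be measured.

**Scope and limitations.** Our bounds are optimal in the worst case, and they do not approximate the optimum of a given instance. We use unit costs, and we average over all training randomness instead of over a finite seed set. In Theorem 5.2(a) the empirical loss is normalized by $|S|$. Anonymous (n.d.) normalize by $N$, so that deletion also strengthens the regularizer, and the theorem does not cover that convention. The running-time exponent is large, and we report no experiments. We have not determined the optimal dependence on $\kappa$, or the optimal size for unequal slacks at small $B$.

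## 7 Conclusion

A winner map can be preserved with $O(BH)$ examples for any learner that reads $B$ examples per run, and this is optimal in the regimes of Theorem 4.2. The underlying reason is that, after subsampling, arbitrary bounded set functions can be balanced at Spencer's rate.

## References

Anonymous. Which examples preserve decisions? Verified inverse design for model selection. Manuscript under review, n.d.

N. Bansal. Constructive algorithms for discrepancy minimization. *FOCS*, 2010.

A. Blumer, A. Ehrenfeucht, D. Haussler, and M. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. *J. ACM*, 36(4), 1989.

J.-C. Deville and Y. Tillé. Efficient balanced sampling: the cube method. *Biometrika*, 91(4), 2004.

M. Dupré la Tour and K. Fujii. Discrepancy and fair division for non-additive valuations. arXiv:2509.16802, 2025.

R. Dwivedi and L. Mackey. Kernel thinning. *JMLR*, 25, 2024.

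J. Hájek. Limiting distributions in simple random sampling from a finite population. *Publ. Math. Inst. Hungar. Acad. Sci.*, 5, 1960.

S. Hanneke, S. Moran, A. Shlimovich, and A. Yehudayoff. Data selection for ERMs. *COLT*, 2025.

C. Harshaw, F. Sävje, D. Spielman, and P. Zhang. Balancing covariates in randomized experiments with the Gram–Schmidt walk design. *JASA*, 2024.

W. Hoeffding. Probability inequalities for sums of bounded random variables. *JASA*, 58, 1963.

A. Hollender, P. Manurangsi, R. Meka, and W. Suksompong. Discrepancy beyond additive functions with applications to fair division. arXiv:2509.09252, 2025.

A. M. Inane, M. Haghifam, G. K. Dziugaite, and I. Mitliagkas. Towards faithful data selection: statistical limits and scalable algorithms. arXiv:2610.30442, 2026.

Z. Karnin and E. Liberty. Discrepancy, coresets, and sketches in machine learning. *COLT*, 2019.

P. W. Koh and P. Liang. Understanding black-box predictions via influence functions. *ICML*, 2017.

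S. Lovett and R. Meka. Constructive discrepancy minimization by walking on the edges. *SIAM J. Comput.*, 44(5), 2015.

J. Matoušek, E. Welzl, and L. Wernisch. Discrepancy and approximations for bounded VC-dimension. *Combinatorica*, 13, 1993.

R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

A. Raj, C. Musco, L. Mackey, and N. Fusi. Model-specific data subsampling with influence functions. arXiv:2010.10218, 2020.

J. Spencer. Six standard deviations suffice. *Trans. Amer. Math. Soc.*, 289(2), 1985.

# A Proofs of the Upper Bounds

## A.1 Residual Influence

Put $\rho=2p\le1$ and $\|v\|_D^2=\sum_iD_iv_i^2$. For an orthogonal projection $Q$, define
$$\mathcal L\varphi=\tfrac12\operatorname{tr}\big((I-Q)D^{1/2}(\nabla^2\varphi) D^{1/2}\big).$$

**Lemma A.1** (Self-Controlling Influence). *Let $f:2^{[N]}\to[-1,1]$ and $F(x)=f(px)$. There is a polynomial $w:[0,1]^N\to[0,1]$, of degree at most two in each variable, such that at every $x$ and for every $Q$ of rank at most $r$,*
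$$\|\nabla F\|_D^2\le\rho w,\qquad|\mathcal LF|\le\tfrac12\rho\sqrt{rw},\qquad\|\nabla w\|_D^2\le4\rho w,\qquad\mathcal Lw\le-\tfrac12w+3\rho r .$$

**Two Fourier inequalities.** Let $R$ contain each $i$ independently with probability $q_i=\rho x_i$. For any set function $\varphi$, Parseval's identity for product measures (O'Donnell, 2014, Chapter 8) reads
$$\sum_{A\subseteq[N]}(\partial_A\varphi(q))^2\prod_{i\in A}q_i(1-q_i)=\mathbb E\varphi(R)^2 .$$
Since $\rho^2D_i\le\rho q_i(1-q_i)$, the function $\Phi(x)=\varphi(\rho x)$ satisfies
$$\|\nabla\Phi\|_D^2\le\rho\,\mathbb E\varphi(R)^2,\qquad\sum_{i\ne l}D_iD_l(\partial_{il}\Phi)^2\le2\rho^2\,\mathbb E\varphi(R)^2.\tag{4}$$

**Definition of $w$.** Let $g(A)=\mathbb Ef(A')$, where $A'$ is a uniformly random subset of $A$. Then $F(x)=\mathbb Eg(R)$. Set $b_i(A)=(g(A\cup\{i\})-g(A\setminus\{i\}))^2$.

For $i\in A$, the difference being squared equals $\mathbb E[f(A')\epsilon_i]$, where $\epsilon_i=\pm1$ records whether $i\in A'$. Bessel's inequality gives $\sum_{i\in A}b_i(A)\le1$. In particular, $b_i\le1$ everywhere. Define
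$$I_i(x)=\rho\,\mathbb Eb_i(R),\qquad w(x)=\sum_iD_iI_i(x)=\mathbb E\sum_{i\in R}(1-x_i)b_i(R).$$
Then $0\le w\le1$ and $0\le I_i\le\rho$. Each $I_i$ is multilinear and does not depend on $x_i$.

**Derivatives of $F$.** We have $\partial_iF=\rho\,\mathbb E[g(R\cup\{i\})-g(R\setminus\{i\})]$. Jensen's inequality gives $(\partial_iF)^2\le\rho I_i$, which proves the first claim.

Applying (4) to $\partial_iF$ gives $\sum_lD_l(\partial_{il}F)^2\le\rho^2I_i$. Hence $D^{1/2}(\nabla^2F)D^{1/2}$ has Frobenius norm at most $\rho\sqrt w$. Its diagonal is zero and $\|Q\|_F\le\sqrt r$, which proves the second claim.

**Derivatives of $w$.** Fix $x$ and set $\varphi(A)=\sum_{i\in A}(1-x_i)b_i(A)\in[0,1]$. Then $\mathbb E\varphi(R)^2\le w(x)$, and
$$\Phi(y):=\varphi(\rho y)=\sum_iy_i(1-x_i)I_i(y).$$
Comparing derivatives at $y=x$ gives, for $i\ne l$,
$$\partial_iw=\partial_i\Phi-x_iI_i,\qquad\partial_{il}w=\partial_{il}\Phi-x_i\partial_lI_i-x_l\partial_iI_l,\qquad\partial_{ii}w=-2I_i .$$
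By (4) and $\sum_iD_iI_i^2\le\rho w$, we get $\|\nabla w\|_D\le2\sqrt{\rho w}$. This is the third claim.

Again by (4), $\sum_lD_l(\partial_lI_i)^2\le\rho^3\mathbb Eb_i(R)^2\le\rho^2I_i$. So the off-diagonal part $O$ of $D^{1/2}(\nabla^2w)D^{1/2}$ satisfies $\|O\|_F\le(\sqrt2+2)\rho\sqrt w\le4\rho\sqrt w$. Therefore
$$\mathcal Lw=-w+\sum_iQ_{ii}D_iI_i-\tfrac12\operatorname{tr}(QO)\le-w+\frac{\rho r}4+2\rho\sqrt{rw}\le-\frac w2+3\rho r.\qquad\square$$

## A.2 Proof of Theorem 4.3 (Spencer's Theorem Under Subsampling)

**Normalization.** If $\rho K>1$, replace $\lambda_j^2$ by $\lambda_j^2+\log(\rho K)$ and $K$ by $1/\rho$. This preserves the hypothesis and increases $\lambda_j\sqrt\rho+\rho\sqrt K$ by at most a factor of two. So we may assume $\rho K\le1$.

**Schedule.** Let $\delta=(\rho/(C_*Nk))^8$ for a large constant $C_*$, and let $a_n=e^{-n\delta/4}$. Let $s_*\ge1$ be the least integer with $4^{s_*}>K$. Put
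$$v_0=1,\qquad v_s=\rho K2^{1-s}\quad(1\le s\le s_*).$$
Stage $s$ begins at the first step $n_s\ge0$ with $a_{n_s}\le v_s$, so stage $0$ may be empty. The last stage lasts $\lceil\delta^{-1}\log(25/\delta)\rceil$ steps. The total number of steps $n_*$ satisfies $\delta n_*\le C\log(1/\delta)$. Also $v_s\ge\rho\sqrt K$ for all $s$, and $a_n\ge\rho\sqrt K/2$ for $n\le n_{s_*}$.

The caps and thresholds are
$$\bar r_0=4K,\qquad\bar r_s=K4^{-s}\ \ (s\ge1),\qquad z_{j,s}=C_1(\lambda_j+s)\sqrt{\rho v_s},$$
with $C_1$ a large constant. Since $\bar r_{s_*}<1$, nothing is frozen in the last stage.

Let $x^n$ be the state before step $n$, and let $r_n$ be the number of indices frozen at that step. On every run,
$$\sum_n\delta\rho\,r_n/a_n\le C.\tag{5}$$
Indeed, stage $0$ contributes a geometric series with sum at most $C$. Stage $s$, for $1\le s<s_*$, has at most $C/\delta$ steps, each contributing at most $\delta2^{-s}$.

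**Basic properties of the walk.** We have $|u_i|\le\sqrt{D_iN}$, and each $D_i$ is either zero or at least $\delta N$. Hence $\sqrt\delta|u_i|\le D_i$, and the walk stays in the cube. Also $\|u\|_1\le N$. Given the past, $u$ has mean zero and covariance $D^{1/2}(I-Q)D^{1/2}\preceq D$. Each coordinate is snapped at most once, so the snaps have total $\ell_1$ length at most $2\delta N^2$.

In the last stage, each step multiplies $\mathbb ED_i$ by at most $1-\delta$. At the end, $\mathbb E\sum_iD_i\le\delta N/100$. So the final point is integral with probability at least $0.99$.

Each value and partial derivative of $F_j$ is an oracle mean, or a difference of two such means. By Hoeffding's inequality, polynomially many oracle calls make all estimates accurate to $\delta$ in every coordinate, with probability at least $0.99$.

**One-step inequality.** Let $F$ and $w$ be as in Lemma A.1, for any $f$. Let $\Psi=\eta F+\theta w$, where $|\eta|\le1/\rho$ and $0\le\theta\le1/(16\rho)$. The lemma, together with $\frac12|\eta|\rho\sqrt{rw}\le(\eta^2\rho w+\rho r)/4$, gives
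$$\mathcal L\Psi+\tfrac12\|\nabla\Psi\|_D^2\le(2\eta^2\rho-\theta/4)w+(1+3\theta)\rho r .$$
Both $F$ and $w$ are bounded by $1$ and have degree at most two in each variable. Their partial derivatives up to order three are therefore bounded by $C$ on the cube. A second-order Taylor expansion now gives
$$\mathbb E\big[e^{\Psi(x^{n+1})-\Psi(x^n)-\varepsilon_n}\mid\text{past}\big]\le\exp\Big(\delta\big[(2\eta^2\rho-\theta/4)w(x^n)+(1+3\theta)\rho r_n\big]\Big).\tag{6}$$
Here $\varepsilon_n$ is $C(\sqrt\delta N/\rho)^3$ plus $C/\rho$ times the $\ell_1$ length of the snap at step $n$. By the choice of $\delta$, $\sum_n\varepsilon_n\le1$ on every run. Inequality (6) holds whether or not the estimates are accurate.

**Decay of residual influence.** Let $\theta_n=\sqrt K/(32a_n)$, which is at most $1/(16\rho)$ for $n\le n_{s_*}$. Apply (6) with $\eta=0$ and $\theta=\theta_{n+1}$. Since $\theta_{n+1}(1-\delta/4)\le\theta_n$, the process
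$$\exp\Big(\theta_nw(x^n)-\sum_{l<n}\big[\varepsilon_l+\delta(1+3\theta_{l+1})\rho r_l\big]\Big),\qquad n\le n_{s_*},$$
is a supermartingale. By (5), the subtracted sum is at most $C\sqrt K$. The maximal inequality for nonnegative supermartingales gives
$$\Pr\big(w(x^n)>Aa_n\text{ for some }n\le n_{s_*}\big)\le e^{-(A/32-C)\sqrt K}.$$
Moreover $|J|\le Ke^{\sqrt K}\le e^{3\sqrt K}$. So for a large absolute constant $A$, with probability at least $0.99$,
$$w_j(x^n)\le Aa_n\qquad\text{for all }j\in J\text{ and }n\le n_{s_*}.\tag{7}$$

**Tail bounds.** Apply (6) with $|\eta|\le1/(12\rho)$ and $\theta=8\eta^2\rho$, so that the coefficient of $w$ vanishes. By (5), $\sum_{n\ge n_s}\delta\rho r_n\le Cv_s$. Condition on any history up to step $n_s$ with $w(x^{n_s})\le Av_s$. For $\eta>0$, the maximal inequality applied with $\pm\eta$ bounds the probability of a later deviation of size $z$ by $C\exp(-\eta z+C\eta^2\rho v_s)$. Choosing $\eta=c\min\{y/\sqrt{\rho v_s},1/\rho\}$ gives the conditional bound
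$$\Pr\Big(\max_{n\ge n_s}|F(x^n)-F(x^{n_s})|\ge y\sqrt{\rho v_s}\Big)\le C\exp\big(-c\min\{y^2,\,y\sqrt{v_s/\rho}\}\big).\tag{8}$$

For $s=0$, the condition on $w$ always holds. Only $y\le2/\sqrt\rho$ matters, so (8) becomes $Ce^{-cy^2}$. The initial snap changes $F$ by less than $\rho$. This proves (3).

For $j\notin J$ we have $\lambda_j^2>\sqrt K\ge1$. A deviation larger than $C\lambda_j\sqrt\rho$ therefore has probability at most $e^{-\lambda_j^2}/(100K)$. Summing over $j$, the bound (2) holds for all $j\notin J$ with probability at least $0.99$.

**The caps are not exceeded.** For $j\in J$ with $\lambda_j+s\ge1$, call $(j,s)$ *bad* if $w_j(x^{n_s})\le Av_s$ and $F_j$ later deviates from $F_j(x^{n_s})$ by at least $z_{j,s}/2$. We have $\lambda_j+s\le4K^{1/4}\le4\sqrt{v_s/\rho}$. So for large $C_1$, (8) gives
$$\Pr\big((j,s)\text{ is bad}\big)\le Ce^{-cC_1(\lambda_j+s)^2}\le e^{-\lambda_j^2}8^{-s}/100 .$$
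By Markov's inequality, with probability at least $0.98$, every stage $s$ has at most $K4^{-s}$ bad pairs.

Assume this event, (7), and accurate estimates. If $\lambda_j+s\ge1$, then $z_{j,s}\ge4\delta$, so $j$ is flagged in stage $s$ only if $(j,s)$ is bad. The remaining pairs have $s=0$ and $\lambda_j<1$, and there are at most $eK$ of them. Hence every flagged index is frozen.

**Unfrozen steps.** Fix $j\in J$. In each stage, the steps at which $j$ is unfrozen form an initial segment. Over this segment, $F_j$ changes by at most $z_{j,s}+C\sqrt\delta N$. Since $\rho\sqrt K\le\sqrt\rho$, the sum over all stages is at most
$$C_1\lambda_j\sqrt\rho+C_1\rho\sqrt K\sum_{s\ge1}(\lambda_j+s)2^{(1-s)/2}+\rho\le C(\lambda_j\sqrt\rho+\rho\sqrt K).$$

**Frozen steps.** At a frozen step, $\langle\hat g_j,u\rangle=0$. Before snapping, the increment of $F_j$ is therefore
$$\delta\mathcal LF_j+\delta\big(\tfrac12u^\top\nabla^2F_j\,u-\mathcal LF_j\big)+O(\delta^{3/2}N^3).$$
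The remainders and the snaps sum to at most $\rho$. The middle terms are martingale differences with total variance at most $Cn_*\delta^2N^4\le\rho^2/(100k)$. With probability at least $0.99$, their sum has absolute value at most $\rho$ for every $j\in J$. Finally, Lemma A.1 and (7) give
$$\sum_{\text{frozen steps}}\delta|\mathcal LF_j|\le\frac\rho2\sqrt{4KA}\,\sum_{n\ge0}\delta\sqrt{a_n}\le C\rho\sqrt K .$$

Adding the frozen and unfrozen steps and the initial snap proves (2). The failure probabilities sum to at most $0.07$. $\square$

## A.3 Proofs of Corollary 4.4 and Theorem 4.1

**From subsampling to U-statistics.** If $N\le4Bh$, take $S=\mathcal P$. Otherwise let $p=1/h$ and $\alpha_i=4Bh/N$ for all $i$. Define
$$f_j(A)=\tfrac12\big(U_j(A)-U_j(\mathcal P)\big)\ \text{ if }|A|\ge B,\qquad f_j(A)=0\ \text{ otherwise}.$$
An unbiased oracle for $f_j$ needs only two unbiased kernel evaluations. Add the function $f_0(A)=\mathbf 1\{B\le|A|\le8B\}$ with $\lambda_0=0$, and replace $K$ by $2K$.

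By symmetry, $f_j(p\alpha)=0$ for $j\ge1$. By Chebyshev's inequality, $f_0(p\alpha)\ge5/9$. Let $S$ be given by Theorem 4.3, and let $X\sim\mathrm{Bin}(|S|,1/h)$. Since $h\ge C\sqrt K$, the bound for $f_0$ gives $\Pr(B\le X\le8B)\ge1/2$. Markov's and Chebyshev's inequalities then imply $Bh/2\le|S|\le16Bh$. By symmetry again,
$$f_j(p\mathbf 1_S)=\tfrac12\Pr(X\ge B)\,\big(U_j(S)-U_j(\mathcal P)\big).$$
Hence $|U_j(S)-U_j(\mathcal P)|\le4|f_j(p\mathbf 1_S)|$. The same identity holds for any further kernel. This proves Corollary 4.4.

**Preserving decisions.** Apply the corollary to the $k$ loss differences, with $\lambda_j=\Delta_j\sqrt H$, $K=H^2\Delta_{\min}^2$ and $h=C'H$. Its hypotheses hold by (1) and $\Delta_{\min}\le1$. For large $C'$,
$$|g_j(S)-g_j(\mathcal P)|\le C\big(\Delta_j/\sqrt{C'}+\Delta_{\min}/C'\big)\le\Delta_j/2 .\qquad\square$$

## A.4 Proof of Theorem 5.2 (Dimension-Free Designs)

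**Regular pipelines.** Let $H'=H(\Delta_1/\kappa,\dots,\Delta_k/\kappa)$. For each of the two losses in comparison $j$, introduce the order-two kernels $(\phi_i+\phi_l)/(2\kappa)$ and $\langle\zeta_i,\zeta_l\rangle/\kappa$. Give these four kernels $\lambda=\Delta_j\sqrt{H'}/\kappa$. Apply Corollary 4.4 with $K=4(H'\Delta_{\min}/\kappa)^2$ and $h=C'H'$.

For large $C'$, each of the four statistics moves by at most $\Delta_j/(8\kappa)$. Also either $S=\mathcal P$, in which case we are done, or $|S|\ge h\ge8\kappa/\Delta_{\min}$.

The first kernel gives $|\bar\phi_S|\le\Delta_j/8$. The U-statistic $U$ of the second kernel has $U(\mathcal P)\le0$, because $\sum_i\zeta_i=0$. Hence
$$\|\bar\zeta_S\|^2\le\kappa\max\{U(S),0\}+\kappa/|S|\le\Delta_j/4 .$$
Each of the two losses moves by at most $3\Delta_j/8$, so $g_j(S)>0$.

**Convex ERM.** Let $w^\star$ be the full-pool minimizer and let $V$ be the validation loss. Put $v_i=\nabla\ell_i(w^\star)$, $A_i=\nabla^2\ell_i(w^\star)$, $A=\bar A_{\mathcal P}$ and $a=A^{-1}\nabla V(w^\star)$. Let $w^\star+e$ be the minimizer on $S$.

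Strong convexity gives $\|e\|\le\|\bar v_S\|/\mu$. Stationarity gives $\bar A_Se=-\bar v_S+O(\beta\|e\|^2)$. Thus, with constants depending only on $\mu$ and $\beta$,
$$V(w^\star+e)-V(w^\star)=\langle a,Ae\rangle+O(\|e\|^2)=-\langle a,\bar v_S\rangle-\langle(\bar A_S-A)a,e\rangle+O(\|\bar v_S\|^2).$$
Take $\phi_i=-\langle a,v_i\rangle$, and let $\zeta_i$ be a sufficiently large constant multiple of $(v_i,(A_i-A)a)$. Both families sum to zero, and both are bounded in terms of $\mu$ and $\beta$.

**Noisy gradient descent.** Expectations refer to training on the full pool. Let $\tilde G_s(i)$ be $G_s(i)$ minus its pool average, and let $d_s$ be the average of $\tilde G_s(i)$ over $i\in S$. The likelihood ratio of the trajectory trained on $S$ is $\Lambda=e^{W-V/2}$, where
$$W=\sum_s\langle d_s,\xi_s\rangle/\sigma,\qquad V=\sum_s\|d_s\|^2/\sigma^2 .$$
The quantity $\mathbb EV/2$ is the path divergence used by Inane et al. (2026).

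Write $\Lambda-1-W=(\Lambda-1-\log\Lambda)-V/2$. This is a difference of two nonnegative variables, each with mean $\mathbb EV/2$. So for any loss $\ell\in[0,1]$,
$$\big|\mathbb E[\ell\Lambda]-\mathbb E\ell-\mathbb E[\ell W]\big|\le\mathbb EV/2 .$$
Take $\phi_i=\mathbb E[\ell\sum_s\langle\tilde G_s(i),\xi_s\rangle]/\sigma$. Take $\zeta_i=(\tilde G_s(i)/\sigma)_{s\le L}$, viewed in $L^2$ of the trajectory. Then $\bar\phi_S=\mathbb E[\ell W]$ and $\|\bar\zeta_S\|^2=\mathbb EV$. Both $\phi_i^2$ and $\|\zeta_i\|^2$ are at most $4L/\sigma^2$. $\square$

# B Proofs of the Lower Bounds

Any kernels $u_1,\dots,u_k$ can be turned into a protocol with given slacks $\Delta_j\le1/4$. Set $\gamma_t=0$ and give one candidate the constant loss $1/2$. In comparison $j$, give the competitor the loss $\frac12+\Delta_j+\frac18(u_j(A)-U_j(\mathcal P))$ on sample $A$. Then $S$ preserves decisions exactly when
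$$U_j(S)-U_j(\mathcal P)\ge-8\Delta_j\qquad\text{for all }j.\tag{9}$$
Unused comparisons receive the zero kernel.

## B.1 Proof of Theorem 4.2(a) (Equal Slacks)

We first show the following. For all integers $B,h\ge1$ and $k\ge2$, there are $k$ kernels such that every $S$ with $B\le|S|\le Bh$ satisfies
$$\min_j\big(U_j(S)-U_j(\mathcal P)\big)\le-c\min\{1,\psi(k,h)\}.\tag{10}$$

**Test vectors.** Let $d=rq$, and split $z\in\mathbb R^d$ into $r$ blocks $z^b$ of size $q$. Let $a$ be uniform in $\{\pm1\}^d$. By the Paley–Zygmund inequality and symmetry, $\langle a^b,z^b\rangle\le-\|z^b\|_2/\sqrt2$ with probability at least $1/24$. So with probability at least $24^{-r}$,
$$\langle a,z\rangle\le-\|z\|_1/\sqrt{2q}.\tag{11}$$

We use the $\epsilon$-net theorem (Blumer et al., 1989). For a probability measure and a class of VC dimension $v$, it gives $C(v/\epsilon)\log(2/\epsilon)$ points that meet every member of measure at least $\epsilon$. Halfspaces in $\mathbb R^d$ have VC dimension $d+1$. Hence, for an absolute constant $C_2\ge2$, there is a family of at most $C_2^rq$ sign vectors that contains a solution of (11) for every $z$. When $r=q=1$, two vectors suffice.

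**The pool.** Assume $d\le h$, and let $N$ be any multiple of $4Bh$. There are $d$ informative types, each forming a fraction $1/(4Bh)$ of the pool. All other examples are blank. For each test vector $a$, the kernel returns the average of $a_{\mathrm{type}(i)}$ over the informative examples $i$ in the sample. It returns $0$ if there are none.

Let $S$ contain $n_l$ examples of type $l$, and put $m=\sum_ln_l$. Let $\pi(S)$ be the probability that a $B$-sample from $S$ contains an informative example. Then $U_a(S)=\langle a,v(S)\rangle$, where $v_l(S)=\pi(S)n_l/m$, and $v(S)=0$ if $m=0$.

We have $1-e^{-Bm/|S|}\le\pi(S)\le Bm/|S|$. Consequently, $\pi(S)\le1/2$ implies $\pi(S)\ge Bm/(2|S|)$. In particular, $\pi(\mathcal P)\le1/4$ and $v_l(\mathcal P)\in[1/(8h),1/(4h)]$.

**Small designs fail.** Let $|S|\le Bh$ and $z=v(S)-v(\mathcal P)$. If $\pi(S)\le1/2$, each $v_l(S)$ is either $0$ or at least $1/(2h)$. If $\pi(S)>1/2$, then $\|z\|_1\ge1/4$. In both cases $\|z\|_1\ge d/(8h)$. By (11), some statistic decreases by at least $cr\sqrt q/h$.

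Choose the parameters as follows.

- If $k<C_2$, take $r=q=1$.
- If $C_2\le k\le C_2h$, take $r=1$ and $q=\lfloor k/C_2\rfloor$.
- If $k>C_2h$, take $r=\min\{h,\lfloor\log(k/h)/\log C_2\rfloor\}$ and $q=\lfloor h/r\rfloor$.

In each case $rq\le h$, at most $k$ kernels are used, and (10) follows.

**Conclusion.** Let $h=\lfloor\epsilon H\rfloor$ for a small constant $\epsilon$. If $h=0$, the requirement $|S|\ge B$ already proves the theorem. Otherwise we claim that $\psi(k,h)\ge\Delta/\sqrt{2\epsilon}$.

For $k\le h$, this follows from $H\le\sqrt{2k}/\Delta$. For $k>h$, it suffices to show $\log(ek/h)\ge v/2$, where $v=H\Delta^2$. This is clear if $v\le2$. If $v>2$, then (1) gives $ke^{-v}=Hv-1\ge H\ge h$, which proves the claim.

For small $\epsilon$ and $\Delta\le c$, (10) now contradicts (9). Every decision-preserving design therefore has size greater than $Bh\ge\epsilon BH/2$. $\square$

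## B.2 Proof of Theorem 4.2(b) (General Slack Profiles)

Sampling without replacement from a small design reduces variance. A random design compensates through the fluctuation of its mean. We use the looser comparisons to forbid that fluctuation, and the tightest comparison to detect the missing variance.

**Choosing a scale.** Let $C_3\ge1$ be a large constant. If $H\Delta_1\le40C_3$, apply the construction of part (a) to the first two comparisons, with slack $\Delta_2$. This gives size at least $cB/\Delta_2\ge c'BH$.

Otherwise put $E=H^2\Delta_1^2/4\ge400$. Some $j$ satisfies $j>Ee^{H\Delta_j^2/2}$. If not, then
$$\sum_je^{-H\Delta_j^2}\le\sum_j\min\{1,E^2/j^2\}\le2E,$$
which contradicts (1). Fix such a $j$ and set
$$h=\frac H{20C_3}\ge2,\qquad r=\lceil C_3h\Delta_j^2\rceil,\qquad q=\lceil(C_3h\Delta_1)^2\rceil,\qquad d=rq .$$
Then $5^r\le5e^{H\Delta_j^2/2}$ and $q\le1+E/100$, so $1+q5^r\le j$.

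Split $\mathbb R^d$ into $q$ blocks of dimension $r$. In each block, take a $1/2$-net of the unit sphere with at most $5^r$ points. The union $\mathcal A$ of these nets satisfies
$$\|y\|\le2\sqrt q\,\max_{a\in\mathcal A}\langle a,y\rangle\qquad\text{for all }y\in\mathbb R^d.\tag{12}$$

**The pool.** Take a regular simplex in $\mathbb R^d$ whose vertices have mean zero and identity covariance. The pool contains $B^2$ copies of each vertex. Let $Y$ be the sum of a $B$-sample divided by $\sqrt B$. Comparison $1$ uses the kernel $\mathbf 1\{\|Y\|^2\ge d\}$. The kernels $\mathbf 1\{\langle a,Y\rangle\le0\}$, for $a\in\mathcal A$, are assigned to distinct comparisons among $2,\dots,j$.

**Passing to a limit.** We use the central limit theorem for sampling without replacement (Hájek, 1960). For uniformly bounded populations whose variances stay bounded away from zero, the standardized sample sum is asymptotically normal when both the sample and its complement grow. With the Cramér–Wold device, this shows that on the full pool $Y$ converges in law to a standard Gaussian $Z$.

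Suppose that for infinitely many $B$, some $S$ with $|S|\le Bh$ satisfies (9). Under $S$, the covariance of $Y$ is at most $dI$, and $\Pr(\langle a,Y\rangle\le0)\ge1/4$ for large $B$. By Chebyshev's inequality and (12), the means $\mathbb EY$ are bounded. Pass to a subsequence on which $\mathbb EY\to y$ and $B/|S|\to\tau\in[1/h,1]$.

The average of the points of $S$ tends to zero, so the vertex frequencies in $S$ tend to uniform. Hence $Y$ converges in law to $Y_\infty=y+\sqrt{1-\tau}\,Z$. When $\tau=1$, this holds because the variance tends to zero. All our kernels are indicators of closed sets, so the portmanteau theorem and (9) give
$$\Pr(\langle a,Y_\infty\rangle\le0)\ge\tfrac12-8\Delta_j\quad(a\in\mathcal A),\qquad\Pr(\|Y_\infty\|^2\ge d)\ge\Pr(\|Z\|^2\ge d)-8\Delta_1.\tag{13}$$
The first inequality gives $\langle a,y\rangle\le C\Delta_j$. By (12), $\|y\|^2\le Cq\Delta_j^2\le d/(4h)$ once $C_3$ is large.

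**Detecting the missing variance.** The open ball of radius $\sqrt d$ is convex and contains $y$. So $\Pr(\|Y_\infty\|^2\ge d)$ is largest at $\tau=1/h$. There it equals $\Pr(\chi_d^2(\nu)\ge d+s_0)$, where $s_0=d/(h-1)\le d$ and the noncentrality satisfies $\nu\le s_0/4$. This probability increases with $\nu$, so it is at most $G(s_0)$, where
$$G(s)=\Pr\big(\chi^2_d(s/4)\ge d+s\big).$$

Let $\varphi_n$ be the density of $\chi_n^2$. The law $\chi_d^2(s/4)$ is that of $\chi^2_{d+2X}$ with $X\sim\mathrm{Poisson}(s/8)$. Also
$$\Pr(\chi^2_{n+2}\ge z)-\Pr(\chi_n^2\ge z)=2\varphi_{n+2}(z)=2(z/n)\varphi_n(z).$$
Hence, for $s\le d$,
$$G'(s)=\mathbb E\big[\tfrac14\varphi_{d+2X+2}(d+s)-\varphi_{d+2X}(d+s)\big]\le-\tfrac12\,\mathbb E\varphi_{d+2X}(d+s).$$
For $s\le\sqrt d$, Markov's inequality gives $\Pr(2X\le\sqrt d)\ge3/4$. Stirling's formula gives $\varphi_n(z)\ge c/\sqrt d$ for $n,z\in[d,d+\sqrt d]$. Since $s_0/\sqrt d\ge\sqrt q/h\ge C_3\Delta_1$, integration gives
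$$G(0)-G(s_0)\ge c\min\{1,C_3\Delta_1\}>8\Delta_1$$
when $C_3$ is large and $\Delta_1$ is below a small absolute constant. This contradicts (13). So for all large $B$, every decision-preserving design has size greater than $Bh=BH/(20C_3)$. $\square$
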